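\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf p}

\title{Lower Bounds for Counting Sequential Apportionments\\ from Stationary Divisor Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ parties with distinct positive integer vote totals, and with ties resolved in favor of the larger party, the stationary divisor methods produce finitely many seat sequences. Jones, Ohlinger, and Wilson count them with an alternating sum of $2^{\binom n2}-1$ greatest common divisors of the numbers $|p_i-p_j|/\gcd(p_i,p_j)$. We determine how far this formula can be improved. It collapses to $B_n-1$ terms, where $B_n=n^{(1-o(1))n}$ is the Bell number, and no algebraic formula in these terms can omit any of them. For votes written in binary, the counting problem is \#P-complete. Under the Strong Exponential Time Hypothesis, no algorithm solves it in time $n^{(1-\varepsilon)n}$ times a polynomial in the input length, for any $\varepsilon>0$, so the shorter formula has the optimal exponent. These bounds come from a characterization of the arrays $|p_i-p_j|/\gcd(p_i,p_j)$ that occur, with a polynomial-time construction of the votes. We also bound the number of sequences itself. Every value greater than $1$ occurs for every $n\ge2$. However, for an absolute constant $\gamma>0$ and large $n$, there are at least $\gamma n^2/\log\log p_1$ sequences whenever the largest vote total $p_1$ is at most $e^{\gamma n}$.
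\end{abstract}

\section{Introduction}

A divisor method hands out seats one at a time, and so it decides the order in which parties are served as well as the size of their delegations. The order matters when the seats are not alike. Parties in Northern Ireland choose ministries in the order given by D'Hondt's method \cite{OGE}, and the same rules are used to order the output of just-in-time production lines \cite{K}. In either setting, one would like to know how many different orders the choice of a method makes available.

Jones, Ohlinger, and Wilson \cite{JOW} answer this question for the stationary divisor methods, which are indexed by a cutpoint $c\in[0,1]$ and run from Adams' method to D'Hondt's. For integer votes $p_1>\cdots>p_n$, they show that the number $N(\p)$ of sequences depends only on the \emph{reduced differences}
\[
m_{ij}=\frac{|p_i-p_j|}{\gcd(p_i,p_j)}.
\]
Their formula \cite[Theorem 8]{JOW} is
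\begin{equation}\label{old}
N(\p)=1+\sum_{E}(-1)^{|E|+1}\gcd\bigl(m_{ij}:\{i,j\}\in E\bigr),
\end{equation}
where $E$ runs over the nonempty sets of pairs of parties. For eight parties it has more than $268$ million terms. Since the $\binom n2$ reduced differences come from only $n$ vote totals, one might expect relations among them that allow a much shorter formula.

We find all of the restrictions on the reduced differences. There are just two, and any array that obeys them comes from votes that can be constructed in polynomial time (Theorem~\ref{realize}). The first restriction shortens (\ref{old}) to $B_n-1$ terms, where $B_n$ is the number of partitions of an $n$-element set (Theorem~\ref{bell}). For eight parties, this leaves $4139$ terms.

Our main results show that the improvement stops there. No algebraic formula in these greatest common divisors can do without any one of them, even if it is split into finitely many cases (Theorem~\ref{allterms}). Algorithms of other kinds meet the same limit. The shorter formula can be evaluated in time $B_nL^{O(1)}\le n^nL^{O(1)}$, where $L$ is the total binary length of the votes. We prove that computing $N(\p)$ is \#P-complete and that, under the Strong Exponential Time Hypothesis, $n^n$ cannot be replaced by $n^{(1-\varepsilon)n}$ for any $\varepsilon>0$ (Theorem~\ref{hard}). The situation for a single house size is very different: Cembrano et al.\ \cite{CCSTV} show that the apportionment then changes at only $O(n^{4/3})$ cutpoints, which can be found efficiently.

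The construction also shows that having many parties does not force many sequences, since $N(\p)$ takes every value greater than $1$ for every $n\ge2$. Small values require very large votes, however. For large $n$, we show that $N(\p)$ is at least of order $n^2/\log\log p_1$ unless $p_1$ is exponential in $n$ (Theorem~\ref{few}). The votes $n,n-1,\ldots,1$ show that this is sharp apart from the double logarithm.

The closest precedent for our construction is in number theory. Heath-Brown \cite{HB84} constructed arbitrarily large sets in which every reduced difference is $1$, and later obtained such sets with $\log p_1=O(n^3\log n)$ \cite{HB87}. The idea of translating a set so that its differences divide its members comes from that work. Theorem~\ref{realize} extends his existence theorem from the constant array to every array for which it holds, although it does not improve his size bound for the constant array.

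On the computational side, $N(\p)-1$ is the degree of the least common multiple of the polynomials $x^{m_{ij}}-1$. Plaisted \cite{Pl} proved NP-hardness for problems of this kind by encoding truth assignments as divisors of a product of primes. His exponents are chosen freely, whereas ours must come from votes, and a tight bound requires each party to carry about $\log_2n$ Boolean variables. Lower bounds that exclude time $2^{o(n\log n)}$ were developed by Lokshtanov, Marx, and Saurabh \cite{LMS}, and we borrow the device of guessing multiplicities from Cygan et al.\ \cite{Cy}. Goaoc et al.\ \cite{G} study the shortening of inclusion--exclusion formulas for general set systems. We know of no earlier improvement of (\ref{old}) and no earlier lower bound on the cost of computing $N(\p)$.

Section~\ref{prelim} fixes notation and derives the shorter formula. Section~\ref{construct} characterizes the reduced differences and considers elections with few sequences. Section~\ref{lower} proves the lower bounds for formulas and algorithms, and Section~\ref{conclusion} discusses what remains open. Two technical lemmas are proved in the Appendix.

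\section{Sequential Apportionment and Reduced Differences}\label{prelim}

Throughout, $n\ge2$, $[n]=\{1,\ldots,n\}$, and a \emph{vote vector} $\p$ consists of positive integers $p_1>\cdots>p_n$. Repeated vote totals may be deleted without changing the number of sequences \cite[Corollary 5]{JOW}. We write $v_q(x)$ for the exponent of the prime $q$ in $x$. Logarithms are natural unless a base is shown.

\begin{definition}
Let $c\in[0,1]$. For each integer $a\ge0$, give party $i$ a \emph{claim} $(i,a)$ of value $(a+c)/p_i$. List all claims by increasing value, placing the larger party first in a tie. The owners of the claims, in this order, form the \emph{apportionment sequence} $S_c(\p)$. The number of distinct sequences $S_c(\p)$ with $c\in[0,1]$ is $N(\p)$.
\end{definition}

This is the familiar highest-averages rule, with the conventions of \cite{JOW} for ties and for $c=0$. The cutpoints $0$, $\frac12$, and $1$ give the methods of Adams, Sainte-Lagu\"e, and D'Hondt; see \cite{BY}.

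\begin{example}
For $\p=(3,1)$, the sequence repeats the pattern $1,2,1,1$ when $0\le c<\frac12$, the pattern $1,1,2,1$ when $\frac12\le c<1$, and the pattern $1,1,1,2$ when $c=1$. Here $m_{12}=2$, and a new sequence begins at each multiple of $1/m_{12}$.
\end{example}

In general, let
\[
C(\p)=\{x\in[0,1]: m_{ij}x\in\mathbb Z\text{ for some }i\ne j\}.
\]
The next proposition is due to Jones, Ohlinger, and Wilson. We include a short proof for completeness.

\begin{proposition}[\cite{JOW}]\label{breaks}
For $0\le c<c'\le1$, we have $S_c(\p)=S_{c'}(\p)$ if and only if $(c,c']$ contains no point of $C(\p)$. Consequently, $N(\p)=|C(\p)|$.
\end{proposition}

\begin{proof}
The sequence determines the order of the claims, because $(i,a)$ is occurrence number $a+1$ of party $i$. For $i<j$, the claim $(i,a)$ precedes $(j,a')$ exactly when
\[
c\ge\frac{ap_j-a'p_i}{p_i-p_j}.
\]
As $a$ and $a'$ range over the nonnegative integers, the numerator ranges over all multiples of $\gcd(p_i,p_j)$. The thresholds are therefore the multiples of $1/m_{ij}$, which proves the first assertion. Since $0\in C(\p)$, each sequence comes from exactly one cutpoint in $C(\p)$.
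\end{proof}

\subsection{A Shorter Counting Formula}

The relations among the reduced differences all come from the identity
\begin{equation}\label{val}
v_q(m_{ij})=v_q(p_i-p_j)-\min\{v_q(p_i),v_q(p_j)\}.
\end{equation}

\begin{lemma}\label{necessary}
The reduced differences of a vote vector satisfy the following conditions.
\begin{enumerate}
\item[(A)] For distinct $i,j,k$, the number $\gcd(m_{ij},m_{jk})$ divides $m_{ik}$.
\item[(B)] For each prime $q$, there is no set of $q+1$ indices on whose pairs $v_q(m_{ij})$ is constant and positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a prime $q$ and put $p_i'=p_i/q^{v_q(p_i)}$. By (\ref{val}), $v_q(m_{ij})$ is $0$ if $v_q(p_i)\ne v_q(p_j)$, and is $v_q(p_i'-p_j')$ otherwise. Thus, for $s\ge1$,
\[
q^s\mid m_{ij}\quad\Longleftrightarrow\quad v_q(p_i)=v_q(p_j)\ \text{ and }\ p_i'\equiv p_j'\pmod{q^s}.
\]
This relation is transitive, which gives (A). A set violating (B), with common value $s$, would give $q+1$ integers that agree modulo $q^s$ and are distinct modulo $q^{s+1}$. That is impossible.
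\end{proof}

By (A), the greatest common divisor attached to $E$ in (\ref{old}) depends only on the connected components of the graph on $[n]$ with edge set $E$. This suggests summing over partitions of the parties.

Write $\pi\le\sigma$ if every block of the partition $\pi$ lies in a block of $\sigma$. The \emph{discrete} partition consists of singletons, and $\Pi_n^*$ denotes the set of the other $B_n-1$ partitions of $[n]$. For $\pi\in\Pi_n^*$, put
\[
g_\pi=\gcd(m_{ij}: i\ne j\text{ lie in a common block of }\pi).
\]
For any partition $\pi$, put
\[
\mu(\pi)=\prod_{A\in\pi}(-1)^{|A|-1}(|A|-1)!.
\]
This is the classical M\"obius function of the partition lattice \cite{R}. It equals the sum of the signs of the permutations whose orbits are the blocks of $\pi$. Hence
\begin{equation}\label{mobius}
\sum_\pi|\mu(\pi)|=n!,\qquad\text{and}\qquad\sum_{\pi\le\sigma}\mu(\pi)=0\quad\text{for }\sigma\in\Pi_n^*,
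\end{equation}
the latter because half of the permutations preserving each block of $\sigma$ are odd.

\begin{theorem}\label{bell}
For every vote vector,
\begin{equation}\label{new}
N(\p)=1-\sum_{\pi\in\Pi_n^*}\mu(\pi)g_\pi.
\end{equation}
In particular, $N(\p)$ can be computed in time $B_nL^{O(1)}$, where $L$ is the total binary length of the votes.
\end{theorem}

\begin{proof}
Let $x\in[0,1)$ be rational, with denominator $d$ in lowest terms. By (A), the condition ``$i=j$ or $d\mid m_{ij}$'' is an equivalence relation on $[n]$. Let $\sigma_x$ be its partition. Then $x\in C(\p)$ exactly when $\sigma_x$ is not discrete. The discrete partition has $\mu=1$, so (\ref{mobius}) gives
\[
-\sum_{\pi\in\Pi_n^*,\ \pi\le\sigma_x}\mu(\pi)=
\begin{cases}1&\text{if }x\in C(\p),\\0&\text{otherwise.}\end{cases}
\]
For fixed $\pi\in\Pi_n^*$, we have $\pi\le\sigma_x$ exactly when $g_\pi x$ is an integer, which holds for $g_\pi$ values of $x$. Summing over $x$ and adding the point $1$ gives (\ref{new}). Each term can be generated and evaluated in polynomial time.
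\end{proof}

\begin{example}\label{NI}
The four parties of the Northern Ireland Executive considered in \cite{JOW} have $\p=(27,25,17,9)$, so that
\[
(m_{12},m_{13},m_{14},m_{23},m_{24},m_{34})=(2,10,2,8,16,8).
\]
The sums of $g_\pi$ over the partitions with block sizes $(2,1,1)$, $(2,2)$, $(3,1)$, and $(4)$ are $46$, $6$, $14$, and $2$. Thus $N(\p)=1+46-6-2\cdot14+6\cdot2=25$, in agreement with \cite{JOW}.
\end{example}

\section{Vote Totals with Prescribed Reduced Differences}\label{construct}

To rule out further simplification, we need to build elections with given reduced differences. The following example shows how an unwanted prime factor can be removed.

\begin{example}\label{shift}
The votes $(7,2,1)$ have $(m_{12},m_{13},m_{23})=(5,6,1)$. Adding a multiple of $36$ to every total does not change the powers of $2$ and $3$ in these three numbers. If we add $108$, the first two totals also become divisible by $5$. The new votes $(115,110,109)$ have reduced differences $(1,6,1)$.
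\end{example}

A translation cannot remove a prime that divides two differences belonging to different residue classes. The next lemma, proved in the Appendix, avoids this obstacle for all large primes at once.

\begin{lemma}\label{lift}
Let $M$ be a positive integer divisible by every prime up to $n^4$, and let $r_1,\ldots,r_n\in\{0,\ldots,M-1\}$. In deterministic time polynomial in $n$ and $\log M$, one can find integers $y_1>\cdots>y_n>0$ with $y_i\equiv r_i\pmod M$ such that each prime not dividing $M$ divides at most one of the differences $y_i-y_j$ with $i<j$.
\end{lemma}

\begin{theorem}\label{realize}
Let $m_{ij}=m_{ji}$ be positive integers, given for all distinct $i,j\in[n]$. They are the reduced differences of a vote vector if and only if they satisfy (A) and (B). When they do, such a vote vector can be found deterministically in time polynomial in their total binary length.
\end{theorem}

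\begin{proof}
Necessity is Lemma~\ref{necessary}, so assume (A) and (B).

Given a list of positive integers, factor refinement \cite{BDS} finds, in polynomial time, a set $U$ of pairwise coprime integers greater than $1$ such that every integer in the list is a product of powers of members of $U$. Apply it to the $m_{ij}$ together with $(n^4)!$. The members of $U$ will play the role of primes, so that no factoring is needed.

\emph{Step 1: one member of $U$.} Fix $u\in U$, with least prime factor $q$. Let $e_{ij}$ be the exponent of $u$ in $m_{ij}$, and let $E_u=\max e_{ij}$. For $s\ge1$, condition (A) shows that ``$i=j$ or $e_{ij}\ge s$'' is an equivalence relation. Call its classes the \emph{$s$-classes}. An $s$-class contains at most $q$ of the $(s+1)$-classes, since representatives of $q+1$ of them would violate (B).

Number the $1$-classes $0,1,\ldots$, and let $a_i\le n-1$ be the number of the one containing $i$. Within each $s$-class, number the $(s+1)$-classes $0,1,\ldots$, and let $d_s(i)\le q-1$ be the number of the one containing $i$. Set
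\[
x_i(u)=u^{a_i}\Bigl(1+\sum_{s=1}^{E_u}d_s(i)u^s\Bigr).
\]
Say that an integer has \emph{order} $t$ if it is $u^t$ times an integer coprime to $u$. Then $x_i(u)$ has order $a_i$, and we claim that $x_i(u)-x_j(u)$ has order $\min\{a_i,a_j\}+e_{ij}$.

If $e_{ij}=0$, this holds because $a_i\ne a_j$. If $e_{ij}=s\ge1$, then $a_i=a_j$, and the digits of $i$ and $j$ first differ in position $s$. Their difference there has absolute value less than $q$, so it is coprime to $u$. This proves the claim.

All of these orders are less than $n+E_u$. They are therefore shared by any integers satisfying
\begin{equation}\label{local}
p_i\equiv x_i(u)\pmod{u^{n+E_u}}\qquad(i\in[n]).
\end{equation}
By (\ref{val}), the reduced differences of such integers have the required valuation at every prime dividing $u$.

\emph{Step 2: the remaining primes.} Let $M=\prod_{u\in U}u^{n+E_u}$. This number has polynomial length and is divisible by every prime up to $n^4$. By the Chinese remainder theorem and Lemma~\ref{lift}, we can find $y_1>\cdots>y_n>0$ that satisfy (\ref{local}) for every $u\in U$ and have the property stated in that lemma.

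For $i<j$, let $D_{ij}$ be the largest divisor of $y_i-y_j$ coprime to $M$. It is found by repeatedly dividing by the greatest common divisor with $M$. The numbers $D_{ij}$ and $M$ are pairwise coprime, so we can compute the least $T\ge0$ with
\[
T\equiv0\pmod M,\qquad T\equiv-y_i\pmod{D_{ij}}\quad\text{for all }i<j.
\]
Put $p_i=y_i+T$. These votes still satisfy (\ref{local}), so their reduced differences are correct at every prime dividing $M$.

Now $D_{ij}$ divides both $p_i$ and $p_i-p_j=y_i-y_j$, and hence divides $\gcd(p_i,p_j)$. It follows that every prime factor of $(p_i-p_j)/\gcd(p_i,p_j)$ divides $M$. The same is true of the prescribed number $m_{ij}$, so the two are equal. Every step takes polynomial time.
\end{proof}

\begin{corollary}\label{every}
For any positive integers $m_1,\ldots,m_k$ with $k\ge1$, and any $n\ge2k$, there is a vote vector for $n$ parties with
\[
C(\p)=\bigcup_{t=1}^k\Bigl\{0,\frac1{m_t},\frac2{m_t},\ldots,1\Bigr\}.
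\]
In particular, for each $n\ge2$, the values of $N(\p)$ are exactly the integers greater than $1$.
\end{corollary}

\begin{proof}
Assign $m_1,\ldots,m_k$ to disjoint pairs and assign $1$ to all other pairs. Conditions (A) and (B) hold. For the last assertion, take $k=1$, and note that $C(\p)$ always contains $0$ and $1$.
\end{proof}

Our lower bounds use Theorem~\ref{realize} in the following form.

\begin{corollary}\label{program}
Let $\sigma_1,\ldots,\sigma_s$ be partitions of $[n]$, not necessarily distinct. Let $u_1,\ldots,u_s$ be pairwise coprime positive integers whose prime factors all exceed $n$. In polynomial time, one can construct a vote vector for $n$ parties such that
\[
g_\pi=\prod_{t:\ \pi\le\sigma_t}u_t\qquad\text{for every }\pi\in\Pi_n^*.
\]
\end{corollary}

\begin{proof}
Let $m_{ij}$ be the product of those $u_t$ for which $i$ and $j$ share a block of $\sigma_t$. Condition (A) holds because sharing a block is transitive and the $u_t$ are pairwise coprime. Condition (B) holds because every prime that occurs exceeds $n$. Theorem~\ref{realize} supplies the votes, and coprimality gives the formula for $g_\pi$.
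\end{proof}

\subsection{Elections with Few Sequences}

\begin{example}\label{farey}
All reduced differences of $(48,45,42,40,36)$ equal $1$. For these votes, every stationary method other than D'Hondt's gives the same sequence. By comparison, the reduced differences of $(n,n-1,\ldots,1)$ take exactly the values $1,\ldots,n-1$. In that case $C(\p)$ is a Farey sequence and
\[
N(\p)=1+\sum_{d=1}^{n-1}\varphi(d)\sim\frac{3n^2}{\pi^2},
\]
where $\varphi$ is Euler's function.
\end{example}

Unless the votes are exponentially large, the second election is close to having the fewest sequences possible. The pigeonhole step in the proof is familiar from the prime case of Graham's problem on the ratios $p_i/\gcd(p_i,p_j)$; see \cite{BS}.

\begin{theorem}\label{few}
There are absolute constants $\gamma>0$ and $n_0$ such that every vote vector with $n\ge n_0$ and $p_1\le e^{\gamma n}$ satisfies
\[
N(\p)\ge\frac{\gamma n^2}{\log\log p_1}.
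\]
\end{theorem}

\begin{proof}
We use a standard sieve estimate \cite[Lemma 2.3]{F}. There are constants $\kappa\in(0,1]$ and $y_0\ge3$ such that, for $y\ge y_0$ and $x\ge2y$, the set $R$ of integers in $(x/2,x]$ with no prime factor up to $y$ has size at least $\kappa x/\log y$.

Take $x=n/4$ and $y=(4/\kappa)\log p_1$. Since $p_1\ge n$, we have $y\ge y_0$ for large $n$. We have $x\ge2y$ provided that $\gamma\le\kappa/32$.

Each $p_i$ has at most $\log p_1/\log y$ prime factors greater than $y$, and each of these divides at most $x/y$ members of $R$. The number of members of $R$ not coprime to $p_i$ is therefore at most
\[
\frac{x\log p_1}{y\log y}=\frac{\kappa x}{4\log y}\le\frac{|R|}4.
\]
By averaging, at least half of the $d\in R$ are coprime to at least $n/2$ of the vote totals. Fix such a $d$. Because $d\le n/4$, two of those totals, $p_i$ and $p_j$, are congruent modulo $d$. As $d$ is coprime to both, it divides $m_{ij}$. Thus $C(\p)$ contains all $\varphi(d)$ reduced fractions in $(0,1)$ with denominator $d$.

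The integer $d$ has at most $\log n$ prime factors, each greater than $y\ge4\log n$. Hence $\varphi(d)\ge3d/4\ge3n/32$, and
\[
N(\p)\ge\frac{|R|}2\cdot\frac{3n}{32}\ge\frac{3\kappa n^2}{256\log y}.
\]
For large $n$ we have $\log y\le2\log\log p_1$, so $\gamma=3\kappa/512$ suffices.
\end{proof}

\section{Lower Bounds for Counting Apportionment Sequences}\label{lower}

We first consider formulas built from the same greatest common divisors as (\ref{old}), each of which is one of the $g_\pi$. The result here is exact and unconditional.

\begin{theorem}\label{allterms}
Fix $n\ge2$. Let $R_1,\ldots,R_k$ be nonzero real polynomials in variables $N$ and $g_\pi$, for $\pi\in\Pi_n^*$. Suppose that each of them omits at least one of the variables $g_\pi$. Then there is a vote vector for $n$ parties at which none of them vanishes.

In particular, if $N(\p)$ is expressed by rational or algebraic functions of the $g_\pi$, using finitely many cases, then some case involves all $B_n-1$ of them.
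\end{theorem}

\begin{proof}
We first show that no nonzero polynomial in the $g_\pi$ alone vanishes at every vote vector. Choose pairwise disjoint infinite sets $\mathcal P_\sigma$ of primes greater than $n$, one for each $\sigma\in\Pi_n^*$. For any choice of $u_\sigma\in\mathcal P_\sigma$, Corollary~\ref{program} gives votes with $g_\pi=\prod_{\sigma\ge\pi}u_\sigma$. Under this substitution,
\[
\prod_\pi g_\pi^{a_\pi}=\prod_\sigma u_\sigma^{\sum_{\pi\le\sigma}a_\pi},
\]
with all indices in $\Pi_n^*$. The map on exponent vectors is triangular with ones on the diagonal, so distinct monomials remain distinct. A nonzero polynomial in the $g_\pi$ thus becomes a nonzero polynomial in the $u_\sigma$, and such a polynomial cannot vanish on a product of infinite sets.

Now suppose that $R_i$ omits $g_\tau$. Because $\mu(\tau)\ne0$, replacing the coordinate $g_\tau$ by the right side of (\ref{new}) is an invertible affine change of variables. Substituting (\ref{new}) for $N$ therefore turns $R_i$ into a nonzero polynomial in the $g_\pi$. Apply the first paragraph to the product of these $k$ polynomials.
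\end{proof}

\subsection{The Time Needed to Count Sequences}

An algorithm is free to ignore the $g_\pi$ and work with the votes directly. To bound all algorithms, we use two standard hypotheses about satisfiability \cite{IP}. In $k$-SAT, the input is a set of nonempty clauses, each with at most $k$ literals, on $V$ Boolean variables. The \emph{Exponential Time Hypothesis} (ETH) asserts that, for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta V})$. The \emph{Strong Exponential Time Hypothesis} (SETH) asserts that, for every $\delta<1$, there is a $k$ for which $k$-SAT cannot be decided in time $O(2^{\delta V})$. All algorithms here are deterministic.

\begin{theorem}\label{hard}
Consider the problem of computing $N(\p)$ from a vote vector with $n$ parties and total binary length $L$.
\begin{enumerate}
\item The problem is \#P-complete under polynomial-time Turing reductions.
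\item If ETH holds, it cannot be solved in time $n^{o(n)}L^{O(1)}$.
\item If SETH holds, it cannot be solved in time $n^{(1-\varepsilon)n}L^{O(1)}$ for any $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Our plan is to make the solutions of a combinatorial problem stand out among the terms of (\ref{new}). The factors $u_t$ of Corollary~\ref{program} can only favor finer partitions, and we need to impose penalties as well. As in Valiant's work on the permanent \cite{V}, we obtain the missing weights as residues modulo a large number. The next lemma, proved in the Appendix, does so while keeping the factors coprime.

\begin{lemma}\label{weights}
Let $e_1,\ldots,e_s$ be integers. Put $W=\sum_t|e_t|$, $Y=3\cdot n!$, and $Q=Y^{2W+1}-1$. In time polynomial in $n$, $s$, and $W$, one can find pairwise coprime positive integers $u_1,\ldots,u_s$, all coprime to $Y$, with $u_t\equiv Y^{e_t}\pmod Q$.
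\end{lemma}

Negative powers make sense here because $Y$ is invertible modulo $Q$.

\begin{proposition}\label{blocks}
Fix $b\ge2$, and let $n=br$. Let $\mathcal A$ be a family of $b$-element subsets of $[n]$. Let $\mathcal F$ be a family of nonempty collections, each consisting of pairwise disjoint members of $\mathcal A$. Call a partition $\pi$ of $[n]$ \emph{valid} if all its blocks belong to $\mathcal A$ and no $F\in\mathcal F$ satisfies $F\subseteq\pi$.

In time polynomial in $n$, $|\mathcal A|$, and $|\mathcal F|$, one can construct a vote vector $\p$ for exactly $n$ parties and then, given $N(\p)$, compute the number of valid partitions.
\end{proposition}

\begin{proof}
For a collection $F$ of disjoint nonempty subsets of $[n]$, let $\sigma(F)$ be the partition whose blocks are the members of $F$ and, if it is nonempty, the complement of their union. Then $\pi\le\sigma(F)$ exactly when every member of $F$ is a union of blocks of $\pi$. Form a list of partitions $\sigma_t$ with integer weights $e_t$ as follows.
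\begin{center}
\begin{tabular}{lll}
Partition & Weight & Listed once for each\\ \hline
$\sigma(\{T\})$ & $-|\mathcal A|$ & $T\subseteq[n]$ with $0<|T|<b$\\
$\sigma(\{A\})$ & $1$ & $A\in\mathcal A$\\
$\sigma(F)$ & $-1$ & $F\in\mathcal F$
\end{tabular}
\end{center}
Since $b$ is fixed, the length of the list and $W=\sum_t|e_t|$ are polynomially bounded. Define
\[
w(\pi)=\sum_{t:\ \pi\le\sigma_t}e_t.
\]

We claim that $w(\pi)=r$ exactly when $\pi$ is valid. If $\pi$ has a block of size less than $b$, then $\pi$ is not valid and $w(\pi)\le|\mathcal A|-|\mathcal A|=0$. Otherwise, $\pi$ has at most $r$ blocks, and a $b$-element set is a union of blocks only if it is itself a block. In that case,
\[
w(\pi)=|\pi\cap\mathcal A|-|\{F\in\mathcal F:F\subseteq\pi\}|,
\]
and the claim follows.

Take $Y$, $Q$, and the $u_t$ from Lemma~\ref{weights}. Every prime up to $n$ divides $Y$, so Corollary~\ref{program} applies. It gives a vote vector with $g_\pi\equiv Y^{w(\pi)}\pmod Q$ for all $\pi\in\Pi_n^*$. Let $z_j$ be the sum of $\mu(\pi)$ over the $\pi\in\Pi_n^*$ with $w(\pi)=j$. By Theorem~\ref{bell},
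\begin{equation}\label{digits}
Y^W\bigl(1-N(\p)\bigr)\equiv\sum_{j=-W}^{W}z_jY^{W+j}\pmod Q.
\end{equation}
By (\ref{mobius}), $\sum_j|z_j|\le n!$. The right side of (\ref{digits}) therefore has absolute value at most $n!\,Y^{2W}<Q/2$, and so it can be recovered from $N(\p)$. Because $|z_j|<Y/2$, we can then read off all the $z_j$ by successive reductions modulo $Y$. For $|j|>W$ we have $z_j=0$.

Every valid partition has $r$ blocks of size $b$. Hence $z_r$ is the number of valid partitions multiplied by the known nonzero integer $\bigl((-1)^{b-1}(b-1)!\bigr)^r$.
\end{proof}

Partitions into blocks of size $b$ carry about $(1-1/b)\,n\log_2n$ bits. It remains to store that many Boolean variables in a partition so that each variable can be read from a single block.

\begin{proof}[Proof of Theorem~\ref{hard}]
By Proposition~\ref{breaks}, $N(\p)$ counts the coprime pairs $(a,d)$ with $0\le a\le d$ for which $d\ge1$ divides some $m_{ij}$. So the problem is in \#P. With $b=2$ and $\mathcal F=\emptyset$, Proposition~\ref{blocks} counts the perfect matchings of a graph, which is \#P-hard \cite{V}. This proves part 1.

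For the other parts, fix $k\ge3$ and $b\ge2$, and take an instance of $k$-SAT with $V$ variables. Let $r\ge2$ be the least integer with $(b-1)r\lfloor\log_2r\rfloor\ge V$. Put $\lambda=\lfloor\log_2r\rfloor$ and $n=br$. As $V\to\infty$,
\begin{equation}\label{size}
n\log_2n=\Bigl(\frac b{b-1}+o(1)\Bigr)V\qquad\text{and}\qquad n=o(V).
\end{equation}
After adding unused variables, split the variables into groups $G_{i,t}$ of size $\lambda$, for $1\le i\le r$ and $1\le t\le b-1$. Split the parties into classes $K_0,\ldots,K_{b-1}$ of size $r$, with $K_0=[r]$.

A \emph{labeling} gives each party outside $K_0$ a string in $\{0,1\}^\lambda$, with the strings in each class in nondecreasing lexicographic order. Since $2^\lambda\le r$, the number of labelings is
\[
\binom{r+2^\lambda-1}{r}^{b-1}\le4^n.
\]

Fix a labeling. Let $\mathcal A$ consist of the $r^b$ sets that contain one party from each class. If such a set contains $i\in K_0$, it assigns to each group $G_{i,t}$ the label of its member in $K_t$. Disjoint sets assign values to disjoint groups. Let $\mathcal F$ consist of the collections of at most $k$ pairwise disjoint members of $\mathcal A$ whose combined assignment makes every literal of some clause false. Both families can be listed in time $n^{O(1)}$, where the exponent depends on $b$ and $k$.

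A partition into members of $\mathcal A$ assigns a value to every variable. The variables of any one clause receive their values from at most $k$ blocks. The assignment therefore satisfies the formula exactly when the partition is valid.

Conversely, every assignment arises from some labeling and some such partition. To see this, label $K_t$ with the sorted list of the strings assigned to $G_{1,t},\ldots,G_{r,t}$. Then match $K_0$ bijectively to $K_t$ so that each $i$ is matched to a party carrying the string of $G_{i,t}$. The block of $i$ consists of $i$ and its $b-1$ partners.

Thus the formula is satisfiable exactly when some labeling has a valid partition. By Proposition~\ref{blocks}, this can be decided with at most $4^n$ evaluations of $N(\p)$, each with $n$ parties and $L=n^{O(1)}$, and $4^nn^{O(1)}$ additional time.

With $k=3$ and $b=2$, an algorithm as in part 2 would decide 3-SAT in time $2^{o(V)}$ by (\ref{size}), contrary to ETH. For part 3, we may assume $\varepsilon<1$. Choose $b>1/\varepsilon$, and then choose $\delta$ with
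\[
(1-\varepsilon)\frac b{b-1}<\delta<1.
\]
By (\ref{size}), an algorithm as in part 3 would decide $k$-SAT in time
\[
4^n\,n^{(1-\varepsilon)n+O(1)}=O(2^{\delta V}).
\]
Since $\delta$ does not depend on $k$, this contradicts SETH.
\end{proof}

The sequences for a fixed vote vector are ordered lexicographically by their cutpoints \cite[Proposition 2]{JOW}, and this order expresses how early the large parties are served. Even locating the Sainte-Lagu\"e sequence in the order is hard.

\begin{corollary}\label{rank}
When the distinct sequences are listed from Adams' to D'Hondt's, the Sainte-Lagu\"e sequence has position $\lceil N(\p)/2\rceil$. For votes in binary, computing this position is \#P-hard, and parts 2 and 3 of Theorem~\ref{hard} apply to it.
\end{corollary}

\begin{proof}
By Proposition~\ref{breaks}, the position is $|C(\p)\cap[0,\frac12]|$. This equals $\lceil N(\p)/2\rceil$ because $C(\p)$ is symmetric about $\frac12$. Also, $N(\p)$ is odd exactly when $\frac12\in C(\p)$, that is, when some $m_{ij}$ is even. So $N(\p)$ can be recovered from the position in polynomial time.
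\end{proof}

\section{Conclusion}\label{conclusion}

For the Northern Ireland data of Example~\ref{NI}, formula (\ref{new}) replaces $63$ terms by $14$, and the Sainte-Lagu\"e sequence is the thirteenth of the $25$ sequences. Theorem~\ref{allterms} shows that an algebraic formula in these terms that covers all four-party elections needs all $14$. For general $n$, the cost of counting falls from $2^{\binom n2}$ to $B_n$, up to polynomial factors, and under SETH it cannot fall to $B_n^{1-\varepsilon}$.

The hardness results concern exact counting with votes in binary. When the votes are small, one can list $C(\p)$ in time polynomial in $p_1$. Moreover, $C(\p)$ is a union of sets that are easy to count, sample, and recognize, so the method of Karp, Luby, and Madras \cite{KLM} approximates $N(\p)$ in randomized polynomial time.

Two gaps remain in our bounds on the number of sequences. We do not know whether the factor $\log\log p_1$ in Theorem~\ref{few} can be removed. Nor do we know the smallest $p_1$ for which $n$ parties have only two sequences. For large $n$, it is greater than $e^{\gamma n}$ by Theorem~\ref{few}, and it is at most $e^{O(n^3\log n)}$ by Heath-Brown's construction \cite{HB87}.

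\section*{Appendix}

\noindent\textbf{Lemma~\ref{lift}.} \emph{Let $M$ be a positive integer divisible by every prime up to $n^4$, and let $r_1,\ldots,r_n\in\{0,\ldots,M-1\}$. In deterministic time polynomial in $n$ and $\log M$, one can find integers $y_1>\cdots>y_n>0$ with $y_i\equiv r_i\pmod M$ such that each prime not dividing $M$ divides at most one of the differences $y_i-y_j$ with $i<j$.}

\begin{proof}
Put $H=2+\lceil\log_2M\rceil$. By Bertrand's postulate and trial division, find a prime $J$ with $n^4H\le J\le2n^4H$. Choose a polynomial $f$ of degree at most $3$ over $\mathbb Z/J\mathbb Z$ uniformly at random, and let $\xi_i\in\{0,\ldots,J-1\}$ represent $f(i)$. By interpolation, any four or fewer of the $\xi_i$ are independent and uniform; this is the standard construction of Joffe \cite{J}. Set
\[
y_i=r_i+M\bigl(\xi_i+(n+1-i)J\bigr).
\]
These integers are positive and decreasing, they have the required residues, and their differences are less than $nMJ$.

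Consider two different pairs $\{i,j\}$ and $\{k,l\}$, labeled so that $l\notin\{i,j\}$. Put $\Delta=|y_i-y_j|$ and $\Delta'=|y_k-y_l|$, and let $q\nmid M$ be prime, so that $q>n^4$. Given $\xi_i,\xi_j,\xi_k$, the condition $q\mid\Delta'$ confines $\xi_l$ to one residue class modulo $q$. Its conditional probability is at most $2/q$ if $q\le J$, and at most $1/J$ if $q>J$.

For $q\le J$, the probability that $q\mid\Delta$ is likewise at most $2/q$. Also, $\Delta<MJ^2$, so $\Delta$ has at most $H$ prime factors greater than $J$. The probability that some prime $q\nmid M$ divides both $\Delta$ and $\Delta'$ is therefore at most
\[
\sum_{q>n^4}\frac4{q^2}+\frac HJ\le\frac5{n^4}.
\]
There are fewer than $n^4/8$ ways to choose the two pairs, so the probability of failure is less than $5/8$.

Hence one of the $J^4$ polynomials succeeds, and we can try them all. To test one, compute the largest divisor of each difference that is coprime to $M$, and check that these divisors are pairwise coprime. This takes polynomial time.
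\end{proof}

\noindent\textbf{Lemma~\ref{weights}.} \emph{Let $e_1,\ldots,e_s$ be integers. Put $W=\sum_t|e_t|$, $Y=3\cdot n!$, and $Q=Y^{2W+1}-1$. In time polynomial in $n$, $s$, and $W$, one can find pairwise coprime positive integers $u_1,\ldots,u_s$, all coprime to $Y$, with $u_t\equiv Y^{e_t}\pmod Q$.}

\begin{proof}
Put $\rho_t=Y^{2W+1+e_t}$ and $\alpha_t=1+tY$. Then $Y\mid\rho_t$ and $\rho_t\equiv Y^{e_t}\pmod Q$. For $t<t'$, let
\[
\Delta_{tt'}=\alpha_{t'}\rho_t-\alpha_t\rho_{t'}.
\]
This number is nonzero, because the largest divisors coprime to $Y$ of its two terms are the distinct integers $\alpha_{t'}$ and $\alpha_t$. Let $X$ be $Q$ times the largest divisor of $\prod_{t<t'}|\Delta_{tt'}|$ that is coprime to $Y$, and define
\[
u_t=\rho_t+\alpha_tX.
\]
These numbers can be computed in the stated time, and $u_t\equiv Y^{e_t}\pmod Q$. Since $\alpha_tX$ is coprime to $Y$ and $Y\mid\rho_t$, each $u_t$ is coprime to $Y$.

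Suppose that a prime $q$ divides both $u_t$ and $u_{t'}$, where $t<t'$. Then $q\nmid Y$, and $q$ divides $\alpha_{t'}u_t-\alpha_tu_{t'}=\Delta_{tt'}$. Thus $q\mid X$, and so $q$ divides $u_t-\alpha_tX=\rho_t$. This is impossible because $\rho_t$ is a power of $Y$.
\end{proof}

\end{document}
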